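# Optimal Worst-Case Rates over General Retractions for Retraction-Convex Multiobjective Optimization in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the $\mathcal O(1/k)$ rate of the Riemannian multiobjective proximal gradient method (RMPGM) can be improved when the retraction is arbitrary. We consider retraction-convex composite problems on a compact region that is, from each of its points, the image of a convex set of tangent vectors of norm at most $D$. Let $L$ be the retraction-smoothness constant and $\hat L\ge L$ a Lipschitz constant for the gradients of the pullbacks. On every complete manifold of dimension at least $d(k)=e^{\mathcal O(k\log k)}$, including Euclidean spaces and spheres, we construct a retraction for which every randomized method with $k$ queries has worst-case merit value at least a constant times $D^2\min\{L/k,\hat L/k^2\}$. The method may know the metric, the retraction and the nonsmooth terms. The bound also holds for smooth problems with many objectives, provided that the output must be no worse than the starting point in every objective. RMPGM attains the first term and a classical accelerated method attains the second. Under the same assumptions, the trust-region variant of RMPGM has complexity $\mathcal O(\epsilon^{-1})$, and no method has a smaller exponent uniformly over retractions and dimensions.

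**Keywords:** Riemannian optimization, Multiobjective optimization, Retraction-convexity, Oracle complexity, Lower bounds, Trust-region method

## 1 Introduction

Algorithms on manifolds usually move by a retraction, which replaces the exponential map by a cheaper first-order approximation [1]. It is therefore common to state convexity and smoothness assumptions through the retraction. Huang and Wei [2] used retraction-convexity and retraction-smoothness to prove an $\mathcal O(1/k)$ rate for a Riemannian proximal gradient method.

For composite multiobjective problems, the Euclidean proximal gradient method has the same rate [3]. Chen [4] joined the two settings by introducing RMPGM. That paper proves an $\mathcal O(1/k)$ rate under retraction-convexity and an inequality for the inverse retraction taken from [2]. It also proves an $\mathcal O(\epsilon^{-2})$ bound for a trust-region variant, TR-RMPGM. It leaves open the treatment of more general retractions and the sharpening of the trust-region bound. Since rates of order $1/k^2$ are available with the exponential map under curvature bounds [5, 6], one may ask whether some method improves on $1/k$ for all retractions.

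Existing lower bounds do not answer this question. Those of Hamilton and Moitra [7], Criscitiello and Boumal [8, 9] and Criscitiello [10] concern geodesically convex functions, and their obstruction is negative curvature. The closest results are for non-Euclidean smoothness in linear spaces. Guzmán and Nemirovski [11] proved a bound of order $1/(k\log k)$ for the maximum norm. Dragomir et al. [12] showed that $1/k$ is optimal for Bregman methods when the kernel is chosen adversarially, and Aguirre and Ostrovskii [13] ruled out acceleration for the entropy kernel. In these works the objective is not majorized by the squared norm of a Riemannian metric.

A lower bound for retractions faces two difficulties. At every point, the objective must be majorized by a quadratic form in which the whole region has bounded radius. In addition, this form must be the same for all functions of the hard family, since otherwise the metric could reveal the solution. We meet both requirements by hiding a leaf in a tree and building the metric from a heavy-path decomposition.

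The results of this paper are the following.

- **Lower bound for all methods:** On every complete manifold of dimension at least $d(k)$, there is a retraction for which $k$ queries leave a merit value of order $D^2\min\{L/k,\hat L/k^2\}$ on some retraction-convex problem (Theorem 3). This holds for one composite objective. It also holds for at most $2\dim\mathcal M$ smooth objectives if the output must lie in the initial sublevel set.
- **Matching upper bounds:** The inverse-retraction inequality of [2, 4] forces the retraction to coincide locally with the exponential map (Proposition 1). Classical arguments give upper bounds without it, under Assumptions 1 and 2 below (Theorem 2). These match the lower bound up to a universal constant. Thus RMPGM is optimal among methods whose guarantee depends only on $L$ and $D$.
- **Trust-region complexity:** Under Assumption 1, TR-RMPGM needs $\mathcal O(\epsilon^{-1})$ iterations. No method has a smaller exponent uniformly over retractions and dimensions (Theorem 4 and Corollary 5).

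Section 2 fixes the problem class and the oracle model. Section 3 contains the upper bounds. Section 4 constructs the hard functions and their common metric, and Section 5 transfers them to a given manifold. Section 6 treats the trust-region scheme, and Section 7 concludes.

## 2 Preliminaries

Let $\mathcal M$ be a complete Riemannian manifold. A *retraction* is a smooth map $R\colon T\mathcal M\to\mathcal M$ with $R_x(0_x)=x$ and $\mathrm DR_x(0_x)=\mathrm{id}$. We minimize $F=(F_1,\dots,F_m)$, where $F_i=f_i+g_i$, each $f_i$ is continuously differentiable, and each $g_i$ is locally Lipschitz. The componentwise order is written $\preceq$, and
$$\omega_{x_0}=\{x\in\mathcal M: F(x)\preceq F(x_0)\}.$$
Fix a compact set $\Omega\subset\mathcal M$ containing the starting point $x_0$.

**Assumption 1.** For each $x\in\Omega$ there is a compact convex set $V_x\subset T_x\mathcal M$ such that $0_x\in V_x$, $R_x(V_x)=\Omega$, and $\|\eta\|_x\le D$ on $V_x$. The functions $f_i\circ R_x$ and $g_i\circ R_x$ are convex on $V_x$, and
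$$f_i(R_x(\eta))\le f_i(x)+\langle\operatorname{grad}f_i(x),\eta\rangle_x+\frac L2\|\eta\|_x^2\qquad(\eta\in V_x).\tag{1}$$

These are the retraction-convexity and $L$-retraction-smoothness of [2, 4], on a region with convex preimages. Similar convex sets of tangent vectors are used by Xu and Wu [14]. Inequality (1) expands the pullback $f_i\circ R_x$ only at the origin. The next assumption controls it elsewhere.

**Assumption 2.** There is $\hat L\ge L$ such that the gradient of $f_i\circ R_x$ is $\hat L$-Lipschitz on $V_x$ for all $i$ and all $x\in\Omega$.

As in [4, 15], accuracy is measured by the merit function
$$u_0(x)=\max_{y\in\Omega}\ \min_i\ \{F_i(x)-F_i(y)\}.$$
It is nonnegative on $\Omega$, and for $m=1$ it is the optimality gap. If all objectives decrease by at least $c$, then so does $u_0$.

**Definition 1.** A *method with $k$ queries* is given $\mathcal M$ with its metric, $R$, $\Omega$, the sets $V_x$, the point $x_0$, all constants, and the functions $g_i$. It chooses $k$ points of $\mathcal M$ adaptively and possibly at random. At each point it receives the germs of $f_1,\dots,f_m$, and hence their values and all existing derivatives. It then returns a point $\hat x\in\mathcal M$. Computation between queries is unrestricted.

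For $x\in\Omega$ and $\sigma>0$, define
$$\psi_x(\eta)=\max_i\{\langle\operatorname{grad}f_i(x),\eta\rangle_x+g_i(R_x(\eta))-g_i(x)\},$$
$$w_\sigma(x)=-\min_{\eta\in V_x}\Big\{\psi_x(\eta)+\frac\sigma2\|\eta\|_x^2\Big\},$$
and let $\eta_\sigma(x)$ be the unique minimizer. RMPGM is the iteration $x_{k+1}=R_{x_k}(\eta_{\tilde L}(x_k))$. In [4] the minimum is taken over $T_x\mathcal M$, and the analysis takes the trial points to remain in $\Omega$. We impose this by restricting to $V_x$. The two steps agree whenever the unrestricted one lies in $V_x$.

## 3 Upper bounds for general retractions

### 3.1 The inverse-retraction inequality

The rate proofs in [2] and [4] assume that
$$\Big|\,\|R_x^{-1}(z)-R_x^{-1}(y)\|_x^2-\|R_y^{-1}(z)\|_y^2\,\Big|\le\kappa\,\|R_x^{-1}(y)\|_x^2 \tag{2}$$
for $x,y,z\in\Omega$; see [4, Assumption 5]. A theory for general retractions has to drop this condition, for the following reason.

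**Proposition 1.** *Suppose that (2) holds for all $x,y,z$ near a point $\bar x$, where $R^{-1}$ is the smooth local inverse. Then $R=\operatorname{Exp}$ on a neighborhood of $0_{\bar x}$ in $T\mathcal M$.*

*Proof.* Fix $z$ near $\bar x$, and put $X(x)=R_x^{-1}(z)$ and $\phi=\frac12\|X\|^2$. Taking $y=R_x(\eta)$ in (2) gives
$$\phi(R_x(\eta))=\phi(x)-\langle X(x),\eta\rangle_x+\mathcal O(\|\eta\|_x^2),$$
so $X=-\operatorname{grad}\phi$. Differentiating $2\phi=\|\operatorname{grad}\phi\|^2$ and using the symmetry of the Hessian gives $\nabla_XX=-X$. The integral curve of $X$ from $x$ therefore satisfies
$$c(t)=\operatorname{Exp}_x\big((1-e^{-t})X(x)\big),\qquad \|X(c(t))\|=e^{-t}\|X(x)\|.$$
Its length is at most $\|X(x)\|$. For $x,z$ close enough to $\bar x$, it stays in a compact part of the neighborhood and exists for all $t\ge0$. Its limit is a zero of $X$, and the only zero is $z$. Hence $\operatorname{Exp}_x(R_x^{-1}(z))=z$. ∎

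For example, the retraction $(x+\eta)/\|x+\eta\|$ on the sphere violates (2) on every nonempty open set.

### 3.2 Convergence rate analysis

The arguments of this subsection are Euclidean ones [16, 17], applied in a tangent space.

**Lemma 1.** *Suppose Assumption 1 holds. Let $x\in\Omega$ and $\sigma>0$, and write $\eta=\eta_\sigma(x)$, $w=w_\sigma(x)$ and $u=u_0(x)$. Then*
$$w\ge\frac\sigma2\|\eta\|_x^2,\qquad w\ge tu-\frac\sigma2t^2D^2\quad(0\le t\le1).\tag{3}$$
*If $\sigma\ge L$, then $F_i(R_x(\eta))\le F_i(x)-w$ for all $i$, and*
$$u_0(R_x(\eta))\le u-w\le\sigma D\|\eta\|_x.\tag{4}$$

*Proof.* Choose $\xi\in V_x$ such that $y=R_x(\xi)$ attains $u$. Convexity of $f_i\circ R_x$ gives $\psi_x(\xi)\le-u$. Since $\psi_x$ is convex and vanishes at $0$, we have $\psi_x(t\xi)\le-tu$. This proves the second inequality in (3). By strong convexity,
$$\psi_x(\xi')+\frac\sigma2\|\xi'\|_x^2\ge-w+\frac\sigma2\|\xi'-\eta\|_x^2\qquad(\xi'\in V_x).$$
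The choice $\xi'=0$ gives the first inequality in (3). The choice $\xi'=\xi$ gives $u-w\le\sigma\langle\xi,\eta\rangle_x\le\sigma D\|\eta\|_x$. Finally, (1) gives $F_i(R_x(\eta))-F_i(x)\le\psi_x(\eta)+\frac L2\|\eta\|_x^2$, which is at most $-w$ when $\sigma\ge L$. ∎

**Theorem 2.** *Suppose Assumption 1 holds, and let $k\ge1$.*

1. *RMPGM with $\tilde L\ge L$ satisfies $x_k\in\omega_{x_0}$ and $u_0(x_k)\le2\tilde LD^2/(k+2)$.*
2. *If Assumption 2 also holds, a deterministic method with $k$ queries returns $\hat x\in\omega_{x_0}$ with $u_0(\hat x)\le2\hat LD^2/(k+1)^2$.*

*Proof.* 1. By Lemma 1, no objective increases, and
$$u_0(x_{j+1})\le(1-t)u_0(x_j)+\tfrac12\tilde Lt^2D^2\qquad(0\le t\le 1).$$
The claim follows by induction with $t=2/(j+2)$.

2. On $V=V_{x_0}$, define $\phi(\xi)=\max_i\{F_i(R_{x_0}(\xi))-F_i(x_0)\}$. Let $t_0=1$ and define $t_{j+1}\in(0,1)$ by $(1-t_{j+1})/t_{j+1}^2=1/t_j^2$, so that $t_j\le2/(j+2)$. Start from $\xi_0=z_0=0$. Let $\phi_j$ be obtained from $\phi$ by linearizing each $f_i\circ R_{x_0}$ at $y_j=(1-t_j)\xi_j+t_jz_j$, and set
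$$z_{j+1}=\operatorname*{argmin}_{z\in V}\Big\{\phi_j(z)+\frac{t_j\hat L}2\|z-z_j\|^2\Big\},\qquad \xi_{j+1}=(1-t_j)\xi_j+t_jz_{j+1}.$$
The function $\phi_j$ is convex, and $\phi_j\le\phi\le\phi_j+\frac{\hat L}2\|\cdot-y_j\|^2$. Hence, for $z\in V$,
$$\begin{aligned}\phi(\xi_{j+1})&\le(1-t_j)\phi(\xi_j)+t_j\Big(\phi_j(z_{j+1})+\frac{t_j\hat L}2\|z_{j+1}-z_j\|^2\Big)\\&\le(1-t_j)\phi(\xi_j)+t_j\phi(z)+\frac{t_j^2\hat L}2\big(\|z-z_j\|^2-\|z-z_{j+1}\|^2\big).\end{aligned}$$
Subtracting $\phi(z)$, dividing by $t_j^2$ and summing gives
$$\phi(\xi_k)\le\phi(z)+\frac{2\hat L\|z\|^2}{(k+1)^2}.$$
Put $\hat x=R_{x_0}(\xi_k)$. The choice $z=0$ shows that $\hat x\in\omega_{x_0}$. For any $z\in V$, an index $i$ attaining the maximum in $\phi(z)$ satisfies $F_i(\hat x)-F_i(R_{x_0}(z))\le\phi(\xi_k)-\phi(z)$. This bounds $u_0(\hat x)$. ∎

## 4 A hard family on a tree

Fix an integer $N\ge2$, and put
$$\theta=\frac1{64N},\qquad B=256N^2,\qquad n=B^N.$$
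Consider the complete $B$-ary tree of depth $N$ with root $o$. Its leaves index the coordinates of $\mathbb R^n$, and $e_\ell$ is the unit vector of the leaf $\ell$. We identify a node with the set of leaves below it. For a set $S$ of leaves, write $a(S)=\sum_{\ell\in S}a_\ell$. The ancestor of a node $\nu$ at depth $j$ is denoted by $\nu_j$. Let
$$K=\{a\in\mathbb R^n: a\ge0,\ a(o)\le2\}.$$
The linearization error of a differentiable function $h$ is written
$$\mathcal E_h(b,a)=h(b)-h(a)-\langle\nabla h(a),b-a\rangle.$$

### 4.1 The objective functions

Let $\mathcal P=\{p\in\mathbb R^N:1\ge p_0\ge\dots\ge p_{N-1}\ge0\}$, and define
$$\Phi(p,q)=\sum_{j=0}^{N-1}\Big(p_j(q_j-\theta)-\frac\theta2p_j^2\Big),\qquad H(q)=\max_{p\in\mathcal P}\Phi(p,q).$$
This is a smoothing in the sense of [18] of $\max_{0\le s\le N}\{\sum_{j<s}q_j-s\theta\}$. Maxima of affine functions with such offsets are a standard tool for lower bounds [11, 19]. The function $H$ is convex and nonnegative. Its gradient is the maximizer, which is the projection of $q/\theta-\mathbf 1$ onto $\mathcal P$. Thus $\nabla H$ is $1/\theta$-Lipschitz. A better estimate holds in the coordinates where $q$ is large.

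**Lemma 2.** *For $q\ge0$ and $q'\in\mathbb R^N$,*
$$\mathcal E_H(q',q)\le\frac32\sum_j\frac{(q'_j-q_j)^2}{q_j+\theta}.$$

*Proof.* Let $p$ and $p'$ be the maximizers at $q$ and $q'$. Put $\delta=p'-p$ and $\lambda_j=q_j-\theta-\theta p_j$. Expanding $\Phi$ gives
$$\mathcal E_H(q',q)=\langle\delta,q'-q\rangle+\langle\lambda,\delta\rangle-\frac\theta2\|\delta\|^2.$$
Optimality of $p$ means that $\langle\lambda,p''-p\rangle\le0$ for all $p''\in\mathcal P$. In particular, $\langle\lambda,\delta\rangle\le0$.

The function $(s,t)\mapsto\frac{s+t}2+\frac{(s-t)^2}4$ is nondecreasing in each variable on $[0,1]^2$ and takes values in $[0,1]$. Applying it to the pairs $(p_j,p'_j)$ shows that $p''_j=p_j+\delta_j/2+\delta_j^2/4$ defines a point of $\mathcal P$. Therefore
$$\langle\lambda,\delta\rangle\le-\frac12\sum_j\lambda_j\delta_j^2\le-\frac12\sum_j(q_j-2\theta)\delta_j^2.$$
Since $\langle\lambda,\delta\rangle\le\frac13\langle\lambda,\delta\rangle$, we obtain
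$$\mathcal E_H(q',q)\le\sum_j\Big(\delta_j(q'_j-q_j)-\frac{q_j+\theta}6\,\delta_j^2\Big).$$
Maximizing each term over $\delta_j$ proves the lemma. ∎

The hard family is indexed by a hidden leaf $\pi$, with ancestors $\pi_0=o,\dots,\pi_N=\pi$. Define
$$q_j(a)=a(\pi_j\setminus\pi_{j+1}),\qquad h_\pi(a)=H(q(a)),\qquad \varphi_\pi(a)=h_\pi(a)-\tfrac12a(o)+\tfrac12a(o)^2.$$
The function $\varphi_\pi$ is convex, continuously differentiable, and at least $-1/8$.

**Lemma 3.** *If $a\ge0$, $a(\pi)<\theta$ and $\varphi_\pi(a)\le0$, then $a(o)\le\frac1{16}$ and $\varphi_\pi(a+\frac12e_\pi)\le\varphi_\pi(a)-\frac1{16}$.*

*Proof.* Taking $p=\mathbf 1$ gives $h_\pi(a)\ge a(o)-a(\pi)-\frac32N\theta\ge a(o)-\frac1{32}$. Hence $0\ge\varphi_\pi(a)\ge\frac12a(o)-\frac1{32}$. Adding $\frac12e_\pi$ leaves every $q_j$ unchanged, so it changes $\varphi_\pi$ by $-\frac18+\frac12a(o)\le-\frac1{16}$. ∎

We next describe how much of $\pi$ can be seen near a point.

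**Definition 2.** A node $\nu$ of depth $s<N$ is *blocked at $a$* if $a(\nu_j)<(s+1-j)\theta$ for some $j\le s$. Leaves are always blocked. A node that is not blocked is *active*. A blocked node with no blocked proper ancestor is a *stopping node*.

Being blocked is an open condition on $a$, and descendants of blocked nodes are blocked. Each path from the root to a leaf contains exactly one stopping node.

For $s<N$, define the truncation
$$h^s_\pi(a)=H\big(q_0(a),\dots,q_{s-1}(a),a(\pi_s),0,\dots,0\big),$$
and put $h_\pi^N=h_\pi$. The function $h^s_\pi$ depends on $\pi$ only through $\pi_s$.

**Lemma 4.** *For $a\ge0$ we have $h_\pi(a)\le h_\pi^s(a)$, with equality if $\pi_s$ is blocked at $a$.*

*Proof.* Let $s<N$. The inequality follows from $\sum_{j\ge s}p_jq_j(a)\le p_s\,a(\pi_s)$ for $p\in\mathcal P$.

Suppose that $a(\pi_j)<(s+1-j)\theta$ for some $j\le s$, and let $p$ be the maximizer defining $h_\pi^s(a)$. Assume $p_s>0$. Subtract $p_s$ from each of $p_j,\dots,p_s$, and set all later coordinates to zero. The new vector lies in $\mathcal P$. The linear part of $\Phi$ increases by at least
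$$p_s\big((s+1-j)\theta-a(\pi_j)\big)>0,$$
and the quadratic part does not decrease. This contradicts optimality. Hence $p_i=0$ for all $i\ge s$, and $h_\pi^s(a)=\Phi(p,q(a))\le h_\pi(a)$. ∎

### 4.2 A metric common to all members

The bound in Lemma 2 leads to a quadratic form that depends on $\pi$. We now dominate it by one that does not, using the heavy paths of Sleator and Tarjan [20].

Fix $a\in K$. For each active node $\nu$, choose a child $\nu^+$ maximizing $a(\nu^+)$, and put $S_\nu=\nu\setminus\nu^+$. For each stopping node, put $S_\nu=\nu$. Define
$$Q_a(v)=\sum_{\nu\text{ active or stopping}}\frac{v(S_\nu)^2}{a(S_\nu)+\theta}\qquad(v\in\mathbb R^n).$$

**Lemma 5.** *For all $v$, we have $Q_a(v)\le4\|v\|_1^2/\theta$ and $v(o)^2\le5Q_a(v)$. Moreover, if $\pi$ is any leaf and $\pi_s$ is its stopping node at $a$, then*
$$\sum_{j<s}\frac{v(\pi_j\setminus\pi_{j+1})^2}{a(\pi_j\setminus\pi_{j+1})+\theta}+\frac{v(\pi_s)^2}{a(\pi_s)+\theta}\le13\,Q_a(v).\tag{5}$$

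*Proof.* A leaf $\ell$ belongs to $S_\nu$ when $\nu$ is its stopping node, or when $\nu$ is an active ancestor with $\ell\notin\nu^+$. List the latter as $\mu^1,\mu^2,\dots$, starting from the deepest. The child of $\mu^{i+1}$ containing $\ell$ contains $\mu^i$, is a subset of $S_{\mu^{i+1}}$, and has no more mass than $(\mu^{i+1})^+$. Thus
$$a(S_{\mu^{i+1}})\ge a(\mu^i),\qquad a(\mu^{i+1})\ge2a(\mu^i).$$
Also $a(\mu^1)\ge\theta$, because $\mu^1$ is active. It follows that
$$Q_a(e_\ell)\le\frac1\theta\Big(1+1+\sum_{i\ge1}2^{1-i}\Big)=\frac4\theta.$$
Since $\sqrt{Q_a}$ is a seminorm, the first claim follows.

Now let $\nu$ be active or stopping. The chain $\nu,\nu^+,\nu^{++},\dots$ ends at a stopping node, and the sets $S_\mu$ of its nodes partition $\nu$. If the chain has $t$ active nodes, then $a(\nu)\ge t\theta$, since the last of them is not blocked. The denominators along the chain therefore sum to $a(\nu)+(t+1)\theta\le2a(\nu)+\theta$. Let $Q^\nu$ be the sum of the terms of $Q_a(v)$ along this chain. The Cauchy–Schwarz inequality gives
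$$v(\nu)^2\le(2a(\nu)+\theta)\,Q^\nu.\tag{6}$$
For $\nu=o$, this proves the second claim.

In (5), the last term and the terms with $\pi_{j+1}=\pi_j^+$ are distinct terms of $Q_a(v)$. Their sum is at most $Q_a(v)$. Call the other indices $j<s$ *light*. For a light index, $a(\pi_{j+1})\le q_j(a)$ and $a(\pi_j)\le2q_j(a)$. By (6) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\big(v(\pi_j)-v(\pi_{j+1})\big)^2&\le\big(2a(\pi_j)+2a(\pi_{j+1})+2\theta\big)\big(Q^{\pi_j}+Q^{\pi_{j+1}}\big)\\&\le6\,(q_j(a)+\theta)\big(Q^{\pi_j}+Q^{\pi_{j+1}}\big).\end{aligned}$$
As $j$ runs over the light indices, the chains starting at $\pi_j$ are disjoint, because each leaves the path to $\pi$ immediately. The chains starting at $\pi_{j+1}$ are also disjoint, because they are distinct maximal chains. The light indices thus contribute at most $12Q_a(v)$. ∎

**Lemma 6.** *Let $\chi\ge1$ and $\Lambda=2^{19}N\max\{1,N/\chi\}$. There is a smooth family of positive definite quadratic forms $(G_a)_{a\in\mathbb R^n}$ such that, for every leaf $\pi$ and every $a\in K$,*
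$$\mathcal E_{\varphi_\pi}(b,a)\le\tfrac12G_a(b-a)\quad\text{and}\quad G_a(b-a)\le\Lambda\qquad(b\in K),\tag{7}$$
$$\mathcal E_{\varphi_\pi}(b',b)\le\tfrac\chi2G_a(b'-b)\qquad(b,b'\in\mathbb R^n).\tag{8}$$

*Proof.* For $c\in K$, let $U_c$ be the open set of points $a$ such that $\|a-c\|_1<\theta/2$ and all stopping nodes of $c$ are blocked at $a$. On $U_c$ we have $a(S)+\theta\ge\frac12(c(S)+\theta)$ for every $S$.

Let $a\in U_c\cap K$ and $b\in K$, and let $\pi_s$ be the stopping node of $\pi$ at $c$. By Lemma 4, $h_\pi=h_\pi^s$ on $U_c\cap K$. Their gradients agree there as well, by continuity from the interior of $K$. Lemmas 4, 2 and 5 now give
$$\mathcal E_{h_\pi}(b,a)\le\mathcal E_{h_\pi^s}(b,a)\le\tfrac32\cdot2\cdot13\,Q_c(b-a).$$
The term $\frac12a(o)^2$ adds at most $\frac52Q_c(b-a)$, so $\mathcal E_{\varphi_\pi}(b,a)\le42\,Q_c(b-a)$.

Cover $K$ by finitely many sets $U_{c_i}$. Take a smooth partition of unity subordinate to these sets and $\mathbb R^n\setminus K$, and let $\beta_i$ be the function attached to $U_{c_i}$. Define
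$$G_a=84\sum_i\beta_i(a)\,Q_{c_i}+\frac5\chi\,Q^*,\qquad Q^*(v)=\frac1\theta\sum_{\text{all nodes }\nu}v(\nu)^2.$$
The form $Q^*$ is positive definite, and the first inequality in (7) holds.

For $v=b-a$ with $a,b\in K$, we have $\|v\|_1\le4$. Since $Q^*(v)\le(N+1)\|v\|_1^2/\theta$, Lemma 5 gives
$$G_a(v)\le1024N\,(336+10N/\chi)\le\Lambda.$$
Finally, for $v=b'-b$, the Lipschitz continuity of $\nabla H$ gives
$$\mathcal E_{\varphi_\pi}(b',b)\le\frac1{2\theta}\sum_j\big(v(\pi_j)-v(\pi_{j+1})\big)^2+\frac12v(o)^2\le\frac52Q^*(v)\le\frac\chi2G_a(v).\qquad∎$$

## 5 Lower bound on Riemannian manifolds

### 5.1 Realizing the metric in a chart

We use Nash's embedding theorem [21, Theorem 2]: every compact smooth Riemannian manifold of dimension $n$ has a smooth isometric embedding into an arbitrarily small ball of $\mathbb R^{n(3n+11)/2}$.

**Lemma 7.** *Let $\widehat G$ be a smooth Riemannian metric on $\mathbb R^n$, and suppose that $\dim\mathcal M=n+n'\ge n(3n+11)/2$. For every sufficiently small $r>0$, there is a diffeomorphism $\Psi$ from $\mathbb R^n\times\mathbb R^{n'}$ onto an open set $W\subset\mathcal M$ such that*
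$$\tfrac12\big(\widehat G_a(v)+\|v'\|^2\big)\le\|\mathrm D\Psi(a,z)[v,v']\|^2\le2\big(\widehat G_a(v)+\|v'\|^2\big)\tag{9}$$
*for all $(a,z)\in[0,2]^n\times[-r,r]^{n'}$ and all $(v,v')$.*

*Proof.* Identify a small open subset of $\mathcal M$ with a ball of $\mathbb R^{n+n'}$ on which the metric of $\mathcal M$ lies between $2/3$ and $3/2$ times the Euclidean metric. Give the torus $(\mathbb R/10\mathbb Z)^n$ a metric that agrees with $\widehat G$ near $[-1,3]^n$. Let $\iota$ be an embedding of this torus into the ball that is isometric for the Euclidean metric.

Over the cube, the normal bundle of $\iota$ has a smooth orthonormal frame $E_1,\dots,E_{n'}$. By the tubular neighborhood theorem, the map
$$(a,z)\mapsto\iota(a)+\sum_iz_iE_i(a)$$
is a diffeomorphism from $(-1,3)^n\times(-2r,2r)^{n'}$ onto an open set when $r$ is small. At $z=0$ it pulls the Euclidean metric back to $\widehat G_a(v)+\|v'\|^2$. By compactness, for small $r$ the pullback lies between $3/4$ and $4/3$ times this form on the whole box. This gives (9). It remains to precompose with a coordinatewise diffeomorphism from $\mathbb R^{n+n'}$ onto the box that is the identity near $[0,2]^n\times[-r,r]^{n'}$. ∎

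### 5.2 Oracle complexity analysis

**Theorem 3.** *Let $k\ge1$, $D>0$ and $\hat L\ge L>0$, and put*
$$d(k)=2\big(16(k+1)\big)^{4(k+1)},\qquad \varepsilon_k=2^{-26}D^2\min\Big\{\frac L{k+1},\frac{\hat L}{(k+1)^2}\Big\}.$$
*Let $\mathcal M$ be a complete Riemannian manifold of dimension at least $d(k)$. There are a smooth retraction $R$, a compact set $\Omega$, a point $x_0$ and two finite families of problems with the following properties. Every member satisfies Assumptions 1 and 2 with $V_x=R_x^{-1}(\Omega)$, has bounded objectives, and has $\omega_{x_0}\subset\operatorname{int}\Omega$. Moreover:*

1. *In the first family, $m=1$ and all members have the same $g_1$. For every method with $k$ queries, there is a member on which $u_0(\hat x)\ge\varepsilon_k$ with probability at least $1/2$.*
2. *In the second family, $m\le2\dim\mathcal M$ and all $g_i$ vanish. For every method with $k$ queries, there is a member on which, with probability at least $1/2$, either $\hat x\notin\omega_{x_0}$ or $u_0(\hat x)\ge\varepsilon_k$.*

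*Proof.* Use Section 4 with $N=k+1$ and $\chi=\hat L/L$. Then $n=(16N)^{2N}$ and $n(3n+11)/2\le d(k)$. Apply Lemma 7 to $\widehat G=\frac{D^2}{4\Lambda}G$, taking $r$ so small that $16n'r^2\le D^2$. We write $x=\Psi(a,z)$ for points of $W$. Put
$$\gamma=\frac{LD^2}{8\Lambda}=16\,\varepsilon_k,\qquad \alpha=\frac\theta n,\qquad x_0=\Psi(\alpha\mathbf 1,0),$$
$$\Omega=\Psi\Big(\big\{a: a\ge\tfrac\alpha2\mathbf 1,\ a(o)\le\tfrac32\big\}\times[-r,r]^{n'}\Big).$$
Choose a smooth function $\zeta\colon\mathcal M\to[0,1]$ that equals $1$ near $\Omega$ and has compact support in $\Psi(\operatorname{int}K\times\mathbb R^{n'})$.

*Step 1: the retraction.* For $x\in W$, let
$$R^W_x(\eta)=\Psi\big(\Psi^{-1}(x)+\mathrm D\Psi^{-1}(x)[\eta]\big),$$
and define
$$R_x(\eta)=\operatorname{Exp}_y\Big((1-\zeta(x))\,\mathrm DR^W_x(\zeta(x)\eta)[\eta]\Big),\qquad y=R_x^W(\zeta(x)\eta).$$
For $x\notin W$, put $R_x=\operatorname{Exp}_x$. The formula reduces to $\operatorname{Exp}_x$ where $\zeta(x)=0$, so $R$ is smooth. It satisfies $R_x(0)=x$ and $\mathrm DR_x(0)[\eta]=\zeta(x)\eta+(1-\zeta(x))\eta=\eta$.

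For $x\in\Omega$ we have $R_x=R_x^W$, which is addition in the chart. Thus $V_x=R_x^{-1}(\Omega)$ is compact and convex. By (7) and (9), each $\eta\in V_x$ satisfies $\|\eta\|_x^2\le2(D^2/4+4n'r^2)\le D^2$.

*Step 2: the problems.* Let $c_1,\dots,c_{n+2n'}$ be the affine functions
$$1-a_\ell/\alpha\quad(\ell\text{ a leaf}),\qquad \pm z_j/r\quad(1\le j\le n').$$
They vanish at $x_0$, and their maximum is nonnegative. For each leaf $\pi$, define
$$\text{first family:}\quad f_1=\gamma\zeta\varphi_\pi,\quad g_1=\gamma\zeta\max_ic_i;$$
$$\text{second family:}\quad f_i=\gamma\zeta\,(\varphi_\pi+c_i),\quad g_i=0.$$
All functions are extended by zero outside $W$. They are bounded, the $f_i$ are continuously differentiable, and the $g_i$ are locally Lipschitz.

For $x\in\Omega$, their pullbacks by $R_x$ are convex on $V_x$. If $\eta=\mathrm D\Psi(a,z)[v,v']$, then (9) gives
$$\gamma G_a(v)=\tfrac L2\widehat G_a(v)\le L\|\eta\|_x^2.$$
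Hence (7) implies (1). By (8), the pullback $f_i\circ R_x$ agrees near $V_x$ with a convex function on all of $T_x\mathcal M$ whose linearization error is at most $\frac{\hat L}2\|\cdot\|_x^2$. Such a function has an $\hat L$-Lipschitz gradient. Assumptions 1 and 2 therefore hold.

At $a=\alpha\mathbf 1$ all $q_j$ are at most $\theta$, so $h_\pi=0$ and $F_i(x_0)=\gamma(\theta^2-\theta)/2<0$. In either family, a point of $\omega_{x_0}$ thus satisfies
$$\zeta>0\qquad\text{and}\qquad \varphi_\pi+\max_ic_i<0.\tag{10}$$
This gives $\varphi_\pi<0$, and hence $a(o)<1$. It also gives $c_i<1/8$ for all $i$, because $\varphi_\pi\ge-1/8$. Consequently $\omega_{x_0}\subset\operatorname{int}\Omega$.

*Step 3: points that miss the hidden leaf.* Say that $x$ *hits* a node $\nu$ if $x=\Psi(a,z)\in\operatorname{supp}\zeta$ and $a(\nu)\ge\theta$.

Suppose that $x\in\omega_{x_0}$ does not hit $\pi$. By (10) and Lemma 3, the point $y=\Psi(a+\frac12e_\pi,z)$ belongs to $\Omega$. Passing from $x$ to $y$ lowers $\varphi_\pi$ by at least $1/16$ and increases no $c_i$. In both families, therefore,
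$$u_0(x)\ge\gamma/16=\varepsilon_k.\tag{11}$$
This applies to $x_0$, since $\alpha<\theta$. In the first family, every $x\notin\omega_{x_0}$ has $u_0(x)>u_0(x_0)$. There (11) holds for every point that does not hit $\pi$.

*Step 4: one level per query.* We use a coupling argument of the kind found in [22]. Let $\pi$ be a uniformly random leaf, and condition on the random choices of the method. Consider an auxiliary run in which the $j$th query is answered with $h_\pi^j$ in place of $h_\pi$. Denote its queries by $y^1,\dots,y^k$ and its output by $y^N$.

The point $y^j$ is determined by $\pi_{j-1}$. Given $\pi_{j-1}$, the node $\pi_j$ is uniform among $B$ children. A point can hit at most $2/\theta$ of these children. Hence
$$\Pr\big[\,y^j\text{ hits }\pi_j\text{ for some }j\le N\,\big]\le\frac{2N}{B\theta}=\frac12.$$

Suppose that no such hit occurs. If $y^j\notin\operatorname{supp}\zeta$, then the true and the auxiliary functions both vanish near $y^j$. Otherwise $y^j=\Psi(a,z)$ with $a\in\operatorname{int}K$ and $a(\pi_j)<\theta$. Then $\pi_j$ is blocked near $a$, and Lemma 4 gives $h_\pi=h^j_\pi$ near $a$. In both cases the auxiliary answer is the true germ. By induction the two runs coincide, and the true output does not hit $\pi$.

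Averaging over the random choices of the method, we find a fixed leaf $\pi$ that the output fails to hit with probability at least $1/2$. Step 3 proves both statements. ∎

**Remark 1.** Theorems 2 and 3 determine the worst-case merit value over retractions, in dimension at least $d(k)$, up to a universal factor. If $\hat L\ge(k+1)L$, then RMPGM with $\tilde L=2L$ is optimal up to that factor. In particular, there is no guarantee of the form $LD^2\cdot o(1/k)$ that is uniform over retractions and dimensions. Since $\mathcal M$ may be flat, curvature is not the cause.

**Remark 2.** Both families satisfy Assumptions 1–4 of [4] on the open set $\operatorname{int}\Omega$. The problem statement of [4] also asks that each $g_i$ be geodesically convex. This holds in the second family, and we do not claim it for the first. The retraction is built for the given $k$, $\hat L/L$ and $D$, so the theorem makes no assertion about a particular standard retraction.

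## 6 Complexity of the trust region scheme

TR-RMPGM [4] has parameters $0<s_1<s_2<1$, $0<\tau_1<1<\tau_2<\tau_3$ and $\sigma_0>\sigma_{\min}>0$. It computes $\eta_k=\eta_{\sigma_k}(x_k)$ and the ratio
$$\rho_k=\frac{\min_i\{F_i(x_k)-F_i(R_{x_k}(\eta_k))\}}{w_{\sigma_k}(x_k)}.$$
The step is accepted if $\rho_k\ge s_1$. The next penalty satisfies
$$\sigma_{k+1}\in\begin{cases}[\max\{\sigma_{\min},\tau_1\sigma_k\},\sigma_k],&\rho_k\ge s_2,\\ [\sigma_k,\tau_2\sigma_k],&s_1\le\rho_k<s_2,\\ [\tau_2\sigma_k,\tau_3\sigma_k],&\rho_k<s_1.\end{cases}$$
The method stops when $\|\eta_k\|_{x_k}\le\epsilon$. The next proof splits the run into two stages, as Miyazaki, Ito and Yagishita [23] do for a Euclidean backtracking method.

**Theorem 4.** *Suppose Assumption 1 holds. Put $\sigma_{\max}=\max\{\sigma_0,\tau_3L\}$ and $U=\sigma_{\max}D^2+u_0(x_0)$. Before stopping, TR-RMPGM accepts at most*
$$A=1+\frac4{s_1\epsilon}\sqrt{\frac U{\sigma_{\min}}}$$
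*steps and rejects at most $\log_{\tau_2}(\sigma_{\max}/\sigma_0)+A\,|\log_{\tau_2}\tau_1|$ steps.*

*Proof.* By Lemma 1, $\rho_k\ge1$ whenever $\sigma_k\ge L$. Thus $\sigma_{\min}\le\sigma_k\le\sigma_{\max}$ for all $k$.

An accepted step lowers $u_0$ by at least $s_1w_{\sigma_k}(x_k)$. Taking $t=u_0(x_k)/U$ in (3) gives $w_{\sigma_k}(x_k)\ge u_0(x_k)^2/(2U)$. So each accepted step raises $1/u_0$ by at least $s_1/(2U)$, and $u_0\le2U/(s_1j)$ after $j$ accepted steps. By (3), each further accepted step lowers $u_0$ by at least $s_1\sigma_{\min}\epsilon^2/2$. The number of accepted steps is therefore at most
$$j+\frac{4U}{s_1^2\sigma_{\min}\epsilon^2j}.$$
For $j=\big\lceil\frac2{s_1\epsilon}\sqrt{U/\sigma_{\min}}\,\big\rceil$, this is at most $A$.

Rejected steps are counted as in [4]. If there are $J$ of them, the update rule gives $\sigma_0\tau_1^A\tau_2^J\le\sigma_{\max}$. ∎

**Corollary 5.** *Let $k\ge1$, $D>0$, $\bar\sigma\ge L>0$ and $\dim\mathcal M\ge d(k+1)$, and suppose that*
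$$\epsilon<2^{-26}\frac{LD}{\bar\sigma\,(k+2)}.$$
*Take either family of Theorem 3, built for $k+1$ queries with $\hat L=(k+2)L$. No method with $k$ queries returns, with probability greater than $1/2$ on every member, a point $\hat x\in\omega_{x_0}$ such that $\|\eta_\sigma(\hat x)\|_{\hat x}\le\epsilon$ for some $\sigma\in(0,\bar\sigma]$.*

*Proof.* Adding the minimality inequalities for two penalties shows that $\|\eta_\sigma(\hat x)\|_{\hat x}$ is nonincreasing in $\sigma$. Such a point therefore satisfies $\|\eta_{\bar\sigma}(\hat x)\|_{\hat x}\le\epsilon$. One more query determines $R_{\hat x}(\eta_{\bar\sigma}(\hat x))$. By Lemma 1, this point lies in $\omega_{x_0}$ and has merit value at most $\bar\sigma D\epsilon<\varepsilon_{k+1}$. This contradicts Theorem 3. ∎

**Remark 3.** On these families, $u_0(x_0)\le\gamma/8\le LD^2$. The bound of Theorem 4 is thus $\mathcal O(D/\epsilon)$, with a constant depending only on $L$ and the parameters of the algorithm. Corollary 5 with $\bar\sigma=\sigma_{\max}$ shows that this order cannot be improved uniformly over retractions and dimensions.

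## 7 Conclusion

For retraction-convex composite problems satisfying Assumptions 1 and 2, the best merit value that $k$ queries can guarantee over all retractions and dimensions is of order $D^2\min\{L/k,\hat L/k^2\}$. Retraction-smoothness alone supports the $\mathcal O(1/k)$ rate of RMPGM and no faster one, even on the sphere. In the same worst-case sense, the trust-region variant has the optimal complexity $\mathcal O(\epsilon^{-1})$.

Our construction uses a dimension exponential in $k\log k$, and either a nonsmooth term or many objectives. We do not know whether the bound $LD^2/k$ persists in polynomial dimension, or for a bounded number of smooth objectives.
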